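# On the optimal prediction of functional ARMA processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how accurately a stationary functional ARMA process can be predicted one step ahead from $n$ curves. The orders are fixed, the operators are bounded in Hilbert–Schmidt norm, the curves are centered with sub-Gaussian norm, and the covariance eigenvalues are $O(\ell^{-\alpha})$ with $\alpha>1$. Moving average roots may approach or lie on the unit circle. If the squared norms of the first $J$ coefficients of the autoregressive representation sum to $O(J^\beta)$, the minimax excess risk is $n^{-\alpha/(\alpha+1+\beta)}$, provided both orders are positive and the norm bounds are large enough. FARMA(1,1) processes with both operators in the open unit ball have the rate $n^{-\alpha/(\alpha+2)}$, polynomially slower than the autoregressive rate $n^{-\alpha/(\alpha+1)}$. For invertible first-order moving averages, the exponent drops whenever the squared radius of the Hilbert–Schmidt ball passes an integer. One predictor attains all these rates without knowing any model parameter. In contrast, least squares autoregressions on principal component scores, evaluated on an independent realization, have worst-case excess error at least of order $n^{-\alpha/(2\alpha+2)}/\log n$ in the FARMA(1,1) class, however their order and dimension are selected.

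## 1 Introduction

A functional time series is a sequence of random curves, such as daily profiles of pollution or traffic. For scalar and vector series, ARMA models are the standard basis for prediction. They describe long-lasting effects of past observations with few parameters. In a function space each parameter is an operator, and it is much less clear what moving average terms cost when they have to be learned from data.

Most of the available theory concerns functional autoregressions (FAR), beginning with Bosq (2000). Mas and Roche (2026) have obtained matching upper and lower bounds for FAR(1) prediction, following the work of Crambes and Mas (2013) on regression with functional responses. Aue, Dubart Norinho and Hörmann (2015) have proposed to treat general stationary series by fitting multivariate models to functional principal component (FPC) scores. Their error bound covers FAR($p$) processes. For other processes they suggest either a long autoregression or, when the autoregressive coefficients decay slowly, the innovations algorithm (see their Sections 5.1 and 6.4).

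Functional moving average (FMA) and ARMA (FARMA) processes have since been studied by Klepsch and Klüppelberg (2017), Klepsch, Klüppelberg and Wei (2017), Aue and Klepsch (2017) and Kühnert, Rice and Aue (2024). These papers give approximation bounds, consistency results and rates of estimation. The optimal prediction rate does not appear to be known. Three questions are therefore addressed here.

1. Are FARMA processes harder to predict than functional autoregressions?
2. Can the optimal rate be reached without knowing the orders, the eigenvalues or the distance from noninvertibility?
3. Does a long autoregression on FPC scores reach it?

The answers are obtained for fixed orders, Hilbert–Schmidt operators and curves with sub-Gaussian norm. The first two are affirmative and the third is negative. As an illustration, let the eigenvalues decay like those of Brownian motion, and ignore logarithms. The optimal excess risk is then $n^{-2/3}$ for FAR(1) processes and $n^{-1/2}$ for FARMA(1,1) processes whose operators have Hilbert–Schmidt norm below one. In the latter class, least squares autoregressions can have an error of order $n^{-1/3}$ on an independent realization. The gap between the first two rates is an infinite-dimensional effect. In any fixed dimension, the proposed predictor has rate $1/n$ for both models.

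Several known tools are used. Scalar moving average polynomials appear in final equation forms of vector ARMA models (Dufour and Pelletier, 2022). Orthonormal rational filters are common in system identification (Heuberger, Van den Hof and Wahlberg, 2005). The ridge forecaster is due to Vovk (2001) and Azoury and Warmuth (2001), and exponential weighting is treated in Cesa-Bianchi and Lugosi (2006). Averaging over window lengths to exploit stationarity is used by Han, Jana and Wu (2021). The main new steps are a reduction of FARMA prediction to boundedly many scalar poles, uniformly up to the unit circle, and lower bounds showing that these poles change the rate.

Section 2 introduces the predictor. Section 3 contains the results for FARMA processes, and Section 4 concludes. All proofs are in Appendix A.

## 2 Methodology

Let $(Y_k\colon k\in\mathbb Z)$ be a centered, strictly stationary sequence in $H=L^2([0,1])$ such that
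$$E[\exp(\|Y_0\|^2/K^2)]\le2 \tag{2.1}$$
for some $K>0$. Its covariance operator $C$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and $\tau_d=\sum_{\ell>d}\lambda_\ell$. The operator and Hilbert–Schmidt norms are written $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$, and $B$ is the backshift operator. The curves $Y_1,\dots,Y_n$ are observed, where $n\ge3$. Put $m=\lfloor n/2\rfloor$.

The predictor uses $m$ lags but restricts how the coefficients vary with the lag. A *pole set* $w$ is a finite, possibly empty, multiset of points of $n^{-1}(\mathbb Z+i\mathbb Z)$ in the open unit disc that is invariant under conjugation. Let $b_w(z)=\prod_i(1-w_iz)$. For $1\le L\le m$, let $\mathcal V(w,L)\subset\mathbb R^m$ be spanned by the vectors of the first $m$ Taylor coefficients of
$$\frac1{b_w(z)},\ \frac z{b_w(z)},\ \dots,\ \frac{z^{L-1}}{b_w(z)}.$$
This space has dimension $L$. The empty pole set corresponds to an autoregression of order $L$.

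A *candidate* is a triple $\iota=(w,L,\eta)$ with at most $L$ poles and $\eta\in\{1,2^{-1},\dots,2^{-n}\}$. Its prior weight $\omega_\iota$ is obtained by drawing $L$ uniformly from $\{1,\dots,m\}$ and then $(w,\eta)$ uniformly. Thus $\log(1/\omega_\iota)\le cL\log n$ for an absolute constant $c$. Let $T$ be the metric projection of $H$ onto the ball of radius $\log n$, and set $y_k=T(Y_k)$.

> **Algorithm 1: Functional prediction with rational filters**
>
> 1. For each candidate, choose an orthonormal basis $g_1,\dots,g_L$ of $\mathcal V(w,L)$ and form
> $$x_k=\Big(\sum_{j=1}^mg_{ij}Y_{k-j}\Big)_{i\le L}\in H^L.$$
> 2. For a starting time $a\le k$, let $V_{a,k}=m\eta I+\sum_{j=a}^kx_j\otimes x_j$ and compute
> $$\hat y^{\,\iota}_{a,k}=T\Big(\sum_{j=a}^{k-1}\langle x_j,V_{a,k}^{-1}x_k\rangle\,y_j\Big).$$
> 3. Let $\bar y_{a,k}$ be the average of the $\hat y^{\,\iota}_{a,k}$ with weights proportional to
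> $$\omega_\iota\exp\Big(-\frac1{8\log^2n}\sum_{j=a}^{k-1}\|y_j-\hat y^{\,\iota}_{a,j}\|^2\Big).$$
> Return $\hat Y_{n+1}=m^{-1}\sum_{a=n-m+2}^{n+1}\bar y_{a,n+1}$.

Only $Y_1,\dots,Y_n$ enter the result. For a subspace $\mathcal E\subset H$ with orthogonal projection $P_{\mathcal E}$, define
$$t(\mathcal E,\mathcal V)=\sup_{g\in\mathcal V,\ \|g\|=1}E\Big\|(I-P_{\mathcal E})\sum_{j=1}^mg_jY_{-j}\Big\|^2 .$$
A filter $(F_1,\dots,F_m)$ is said to *belong to* a candidate if $F_j=\sum_{i\le L}g_{ij}U_i$ for Hilbert–Schmidt operators $U_1,\dots,U_L$.

**Theorem 2.1.** *Let $(Y_k)$ be centered and strictly stationary, and suppose (2.1). For every candidate $(w,L,\eta)$, every filter belonging to it and every finite-dimensional $\mathcal E\subset H$,*
$$
\begin{aligned}
E\|Y_{n+1}-\hat Y_{n+1}\|^2\le{}&E\Big\|Y_0-\sum_{j=1}^mF_jY_{-j}\Big\|^2+\eta\sum_{j=1}^m\|F_j\|_{\mathcal S}^2\\
&+\frac{cL\log^2n}{n}\Big[(1+\dim\mathcal E)\log\frac n\eta+\frac{t(\mathcal E,\mathcal V(w,L))}\eta\Big],
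\end{aligned}
$$
*where $c$ depends only on $K$.*

No model or mixing condition is involved. Taking $w$ empty and $\mathcal E=\{0\}$ shows that $\hat Y_{n+1}$ is asymptotically at least as accurate as every fixed finite Hilbert–Schmidt filter.

## 3 Predicting functional ARMA processes

Consider the FARMA($p,q$) equations
$$Y_k-\sum_{i=1}^p\Phi_iY_{k-i}=\varepsilon_k+\sum_{j=1}^q\Theta_j\varepsilon_{k-j},\qquad k\in\mathbb Z. \tag{3.1}$$
Write $\phi(z)=I-\sum_i\Phi_iz^i$ and $\theta(z)=I+\sum_j\Theta_jz^j$, acting on the complexification of $H$.

**Assumption FARMA.**

(i) The sequence $(Y_k,\varepsilon_k)$ is centered, square integrable and strictly stationary. It satisfies (2.1), (3.1) and $E[\varepsilon_k\mid Y_j,\varepsilon_j\colon j<k]=0$.

(ii) All $\Phi_i$ and $\Theta_j$ have Hilbert–Schmidt norm at most $M$.

(iii) The operator $\theta(z)$ is invertible for $|z|<1$.

Causal solutions with independent innovations are covered, and operators may vanish. Neither polynomial is required to have its roots bounded away from the unit circle. By (i), every predictor has mean squared error at least $\sigma^2=E\|\varepsilon_0\|^2$. The difference is its *excess risk*.

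### 3.1 Assessing the prediction error

The coefficients of the autoregressive representation, and their cumulative size, are defined by
$$\theta(z)^{-1}\phi(z)=I-\sum_{j\ge1}\Pi_jz^j,\qquad G(J)=1+\sum_{j=1}^J\|\Pi_j\|_{\mathcal S}^2 .$$

**Theorem 3.1.** *Let Assumption FARMA hold. Then, for all integers $1\le J\le n/2$ and $d\ge1$,*
$$E\|Y_{n+1}-\hat Y_{n+1}\|^2\le\sigma^2+c\log^5n\,\Big(\frac1J+G(J)\frac{\tau_d}d+\frac dn\Big), \tag{3.2}$$
*where $c$ depends only on $p,q,M$ and $K$.*

The three terms account for limited memory, dimension reduction and estimation. The last one does not grow with $J$, whereas an unrestricted autoregression on $J$ lags of $d$ scores has $Jd$ parameters in each equation.

Lemma A.1 implies that $G$ grows at most polynomially, uniformly under Assumption FARMA. Hence the excess risk is $O(n^{-1}\log^5n)$ if $C$ has bounded rank, and $O(n^{-1}\log^6n)$ if its eigenvalues decay geometrically.

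### 3.2 Optimal rates

Fix $\alpha>1$ and suppose from now on that
$$\lambda_\ell\le K\ell^{-\alpha},\qquad\ell\ge1. \tag{3.3}$$
A class of processes is said to have *exponent* $\gamma$ if there is a constant $c$ such that the following hold for all large $n$.

- The excess risk of Algorithm 1 is at most $cn^{-\gamma}\log^5n$ throughout the class.
- Every measurable predictor based on $Y_1,\dots,Y_n$ has worst-case excess risk at least $n^{-\gamma}/c$ over the class.

For $\beta\ge0$, let $\mathcal P(\alpha,\beta)$ consist of the processes that satisfy Assumption FARMA, (3.3) and $G(J)\le M^2J^\beta$ for all $J\ge1$. Square summable coefficients correspond to $\beta=0$, and bounded coefficients to $\beta=1$. Decay like $j^{-a}$ with $0<a<1/2$ corresponds to $\beta=1-2a$.

**Theorem 3.2.** *Let $p,q\ge1$, $\alpha>1$ and $\beta\ge0$. If $M$ exceeds a constant depending only on $\beta$, then $\mathcal P(\alpha,\beta)$ has exponent*
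$$\gamma=\frac{\alpha}{\alpha+1+\beta}.$$
*The lower bound already holds for Gaussian processes for which $\theta(z)$ is invertible on the closed unit disc.*

In the following classes no condition on $G$ has to be imposed.

**Corollary 3.1.** *Consider processes satisfying Assumption FARMA and (3.3) with $\alpha>1$.*

*(a) For $p\ge1$ and $M>0$, the FAR($p$) processes have exponent $\alpha/(\alpha+1)$.*

*(b) The FARMA(1,1) processes with $\|\Phi_1\|_{\mathcal S}<1$ and $\|\Theta_1\|_{\mathcal S}<1$ have exponent $\alpha/(\alpha+2)$.*

*(c) If $M^2$ is not an integer, the FMA(1) processes for which $\Theta_1$ has spectral radius below one and $\|\Theta_1\|_{\mathcal S}\le M$ have exponent*
$$\frac{\alpha}{\alpha+\max\{1,\,2\lfloor M^2\rfloor\}} .$$

Part (a) gives the familiar rate of functional regression and is included for comparison. Part (c) is unusual, since the radius of a parameter ball normally affects only the constant in a minimax rate. Here it limits the number of eigenvalues of $\Theta_1$ that can approach the unit circle together.

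The rate can be understood heuristically as follows. Roots at distance $1/N$ from the circle make the optimal forecast accumulate about $N$ past curves. A direction of variance $\lambda_D$ can then contribute $N^\beta\lambda_D$ to the forecast. Only about $n/N$ independent accumulated values are available to locate it among $D$ directions. Equating $N^\beta\lambda_D$, $D/n$ and $1/N$ gives $N=n^\gamma$.

These are worst-case statements. For one fixed process with $\theta$ invertible on the closed disc, $G$ is bounded and (3.2) eventually gives the autoregressive rate. The sample size required for this is not uniform.

### 3.3 Comparison with vector autoregressions on FPC scores

The method of Aue, Dubart Norinho and Hörmann (2015) fits a VAR($h$) model by least squares to the first $d$ empirical FPC scores. As the mean is zero, no intercept is included here. The result is a filter $\hat F_1,\dots,\hat F_h$. Their selection criterion is derived for prediction on an independent copy $(Y_k^*)$ of the process. The corresponding excess error is
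$$\mathcal R(h,d)=E\Big[\Big\|Y_0^*-\sum_{j=1}^h\hat F_jY^*_{-j}\Big\|^2\ \Big|\ Y_1,\dots,Y_n\Big]-\sigma^2 .$$
Call $(h,d)$ admissible if $hd<n$ and $d\ge1$ does not exceed the rank of the sample covariance operator.

**Theorem 3.3.** *For every $\alpha>1$, there are $c>0$ and a sequence of Gaussian processes in the class of Corollary 3.1(b), one for each $n$, such that, with probability tending to one,*
$$\min_{(h,d)\ \mathrm{admissible}}\mathcal R(h,d)\ge\frac{c\,n^{-\alpha/(2\alpha+2)}}{\log n}.$$

The bound applies to every rule for selecting $(h,d)$, including the functional final prediction error criterion. Algorithm 1, applied to the last $n$ curves of the series to be predicted, is better by a power of $n$ for every $\alpha>1$.

## 4 Conclusions

For FARMA processes with Hilbert–Schmidt operators and polynomially decaying eigenvalues, the optimal prediction rate depends on the growth of the autoregressive coefficients. Moving average terms can make prediction polynomially harder, and least squares autoregressions on FPC scores can lose a further power of $n$. Scalar rational filters followed by ridge regression avoid the second loss.

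A factor $\log^5n$ separates the upper and lower bounds. Noncompact operators and integer values of $M^2$ in Corollary 3.1(c) are not treated. Algorithm 1 has exponentially many candidates as stated. Its guarantees in Section 3 remain valid if the number of poles is capped at the constant in Lemma A.1, which leaves polynomially many. Its performance in finite samples has not been studied.

## A Theoretical considerations

The letter $c$ denotes constants that may change from line to line. They depend only on the fixed parameters of the statement being proved.

### A.1 Proof of Theorem 2.1

Convexity and stationarity give
$$E\|y_{n+1}-\hat Y_{n+1}\|^2\le\frac1m\sum_{k=1}^mE\|y_k-\bar y_{1,k}\|^2. \tag{A.1}$$
If $\|y\|\le\log n$, the function $v\mapsto\exp(-\|y-v\|^2/(8\log^2n))$ is concave on the ball of radius $\log n$. Apply Jensen's inequality at each step and telescope the total weights. For every candidate, this yields
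$$\sum_{k=1}^m\|y_k-\bar y_{1,k}\|^2\le\sum_{k=1}^m\|y_k-\hat y^{\,\iota}_{1,k}\|^2+8\log^2n\,\log(1/\omega_\iota). \tag{A.2}$$

Fix the candidate. Write $V_0=m\eta I$, $V_k=V_{1,k}$ and $h_k=\langle x_k,V_k^{-1}x_k\rangle$. For scalar responses $\xi_k$, put $s_k=\sum_{j\le k}\xi_jx_j$ and $\hat\xi_k=\langle s_{k-1},V_k^{-1}x_k\rangle$. The minimum of $\sum_{j\le k}(\xi_j-\langle u,x_j\rangle)^2+m\eta\|u\|^2$ over $u$ is
$$Q_k=\sum_{j\le k}\xi_j^2-\langle s_k,V_k^{-1}s_k\rangle .$$
Since $V_{k-1}^{-1}-V_k^{-1}=(1-h_k)^{-1}V_k^{-1}x_k\otimes V_k^{-1}x_k$, it follows that
$$Q_k-Q_{k-1}\ge(\xi_k-\hat\xi_k)^2-\xi_k^2h_k .$$
Sum over $k$ and over the coordinates of $y_k$ in an orthonormal basis of $H$. Applying $T$ cannot increase the distance to $y_k$, and $\sum_i\|U_i\|_{\mathcal S}^2=\sum_j\|F_j\|_{\mathcal S}^2$. Therefore
$$\sum_{k=1}^m\|y_k-\hat y^{\,\iota}_{1,k}\|^2\le\sum_{k=1}^m\Big\|y_k-\sum_jF_jY_{k-j}\Big\|^2+m\eta\sum_j\|F_j\|_{\mathcal S}^2+\log^2n\sum_{k=1}^mh_k. \tag{A.3}$$

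Let $S=(m\eta)^{-1}\sum_{k\le m}x_k\otimes x_k$, and let $P$ project $H^L$ onto $\mathcal E^L$. The identity $\det(I+S)=\prod_k(1-h_k)^{-1}$ and Fischer's determinant inequality give
$$\sum_kh_k\le\log\det(I+S)\le L\dim\mathcal E\,\log(1+\operatorname{tr}S)+\operatorname{tr}[(I-P)S(I-P)].$$
The last trace has expectation at most $Lt(\mathcal E,\mathcal V(w,L))/\eta$, while $E\operatorname{tr}S\le LmK^2/\eta$. Take expectations, use Jensen's inequality for the logarithm, and combine (A.1)–(A.3). This proves the assertion with responses $y_k$ in place of $Y_k$.

By (2.1), $E\|Y_0-y_0\|^2\le cn^{-4}$. The root mean squared error of $\hat Y_{n+1}$ is at most $K+\log n$. The same may be assumed of the filter, since otherwise there is nothing to prove. Restoring the original responses thus changes both mean squared errors by at most $c/n$. ∎

### A.2 The structure of FARMA processes

Let Assumption FARMA hold and write $\Pi(z)=\sum_{j\ge1}\Pi_jz^j$.

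**Lemma A.1.** *There is a real polynomial $b(z)=\prod_{i=1}^\nu(1-\mu_iz)$, with $\nu\le c$ and $|\mu_i|\le1$, such that $A(z)=b(z)\Pi(z)$ has coefficients satisfying $\|A_j\|_{\mathcal S}\le c2^{-j}$. Moreover,*
$$b(B)Y_k-A(B)Y_k=b(B)\varepsilon_k. \tag{A.4}$$

*Proof.* For a Hilbert–Schmidt operator $X$, the regularized determinant $\det_2(I+X)$ vanishes exactly when $I+X$ is not invertible. It depends analytically on $X$ and obeys Carleman's inequalities
$$|{\det}_2(I+X)|\le e^{\|X\|_{\mathcal S}^2/2},\qquad\|{\det}_2(I+X)(I+X)^{-1}\|_{\mathcal L}\le e^{(1+\|X\|_{\mathcal S}^2)/2}.$$
See Section XI.6 of Dunford and Schwartz (1963) and Chapter 9 of Simon (2005). Hence $\Delta(z)=\det_2\theta(z)$ and $\Delta(z)\theta(z)^{-1}$ are entire and bounded by $c$ on $|z|\le8$. Also $\Delta(0)=1$.

Let $1/\mu_1,\dots,1/\mu_\nu$ be the zeros of $\Delta$ in $|z|\le4$, with multiplicity. They are invariant under conjugation. Jensen's formula gives $\nu\le c$, and (iii) gives $|\mu_i|\le1$. Since $|b|\ge1$ on $|z|=8$, the function $\Delta/b$ is bounded by $c$ inside that circle. It has no zeros in $|z|\le4$ and equals one at the origin. Harnack's inequality, applied to $\log c-\log|\Delta/b|$, bounds $|\Delta/b|$ away from zero on $|z|\le2$.

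Thus $b\theta^{-1}$ is analytic and bounded by $c$ on $|z|\le2$. Cauchy's estimate for $A=b\theta^{-1}(\theta-\phi)$ gives the coefficient bound. Applying the summable filter $(b\theta^{-1})(B)$ to (3.1) gives (A.4). ∎

Because $\Pi=A/b$, it follows that $\|\Pi_j\|_{\mathcal S}\le cj^\nu$ and $G(J)\le cJ^{2\nu+1}$.

**Lemma A.2.** *There is $\rho<1$, depending only on $p$, with the following property. For all integers $d\ge0$ and $L\ge1$, some subspace $\mathcal E_{d,L}$ satisfies*
$$\dim\mathcal E_{d,L}\le c(d+1)L,\qquad t(\mathcal E_{d,L},\mathbb R^m)\le c(\tau_d+n\rho^L).$$

*Proof.* By the singular value decomposition, $\Phi_i=S_i+R_i$, where $\|S_i\|_{\mathcal L}\le1/(2p)$ and $R_i$ has rank at most $4p^2M^2$. Put $S(z)=\sum S_iz^i$ and $R(z)=\sum R_iz^i$, both zero if $p=0$. Then
$$Y_k=\sum_{j\ge0}\Lambda_j\varepsilon_{k-j}+\sum_{j\ge0}\Gamma_jR(B)Y_{k-j},$$
where $\sum\Gamma_jz^j=(I-S(z))^{-1}$ and $\sum\Lambda_jz^j=(I-S(z))^{-1}\theta(z)$. Both sequences of coefficients have operator norms at most $c\rho^j$.

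Let $\mathcal W$ be spanned by the first $d$ eigenfunctions of the innovation covariance $C_\varepsilon$. Since $C_\varepsilon\le C$, its remaining eigenvalues sum to at most $\tau_d$. Let $\mathcal E_{d,L}$ be spanned by the spaces $\Lambda_j\mathcal W$ and the ranges of $\Gamma_jR_i$, for $j<L$ and $i\le p$.

Apply a scalar filter $g\in\mathbb R^m$ of unit norm and project onto $\mathcal E_{d,L}^\perp$. The filtered innovations still have covariance $C_\varepsilon$. By Minkowski's inequality, the terms with $j<L$ contribute at most $c\sqrt{\tau_d}$ in root mean square. The other terms contribute at most $c\sqrt m\rho^L$. ∎

### A.3 Proof of Theorem 3.1

For a power series $F$, write $[F]_J$ for its truncation after degree $J$. Let $\|F\|_2^2$ be the sum of the squared absolute values, or Hilbert–Schmidt norms, of its coefficients. Put
$$N=\frac{J}{3(\nu+2)\log n}.$$
The risk of Algorithm 1 is always at most $c\log^2n$, so it may be assumed that $N\ge1$ and that $n$ is large. Choose $L$ with $\nu\le L\le c\log n\le m$ such that $2^{-L}\le n^{-\nu-1}$ and $n\rho^L\le n^{-2\nu-2}$.

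*Moving the poles.* Obtain $w_i$ by rounding the real and imaginary parts of $(1-1/N)\mu_i$ toward zero on the grid. This is a pole set with $|w_i|\le1-1/N$ and $|w_i-\mu_i|\le3/N$. Each factor of $f=b/b_w$ has the form
$$1+\frac{(w_i-\mu_i)z}{1-w_iz}.$$
It is bounded by $4$ on the unit circle, and its squared distance from $1$ in $\|\cdot\|_2$ is at most $9/N$. Consequently,
$$f(0)=1,\qquad\sup_{|z|=1}|f(z)|\le c,\qquad\|f-1\|_2^2\le c/N. \tag{A.5}$$
By (A.4), the filter $F^\circ=A/b_w+(1-f)I$ satisfies $Y_k-F^\circ(B)Y_k=f(B)\varepsilon_k$.

*Passing to a candidate.* Let $P_0$ project onto $\mathcal E_{0,L}$ and define
$$F=\Big[\frac{[A]_L+(b_w-b)P_0}{b_w}\Big]_m .$$
The numerator has degree at most $L$ and no constant term. Hence $F$ belongs to every candidate $(w,L,\eta)$.

On $|z|=1+1/(2N)$ one has $|b_w(z)|\ge(2N)^{-\nu}$. By Cauchy's estimate, the coefficients of $f$ and of $A/b_w$ beyond degree $J$ have norms summing to at most
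$$cN^{\nu+1}e^{-J/(3N)}\le c/n .$$
Those of $(A-[A]_L)/b_w$ sum to at most $c2^{-L}N^\nu\le c/n$. For the series involving $A$, these bounds hold in Hilbert–Schmidt norm. It follows that
$$F^\circ-F=[1-f]_m(I-P_0)+\text{remainder},$$
where the operator norms of the coefficients of the remainder sum to at most $c/n$.

The innovation $\varepsilon_0$ is orthogonal to the past. Therefore (A.5) and Lemma A.2 with $d=0$ imply
$$E\|Y_0-F(B)Y_0\|^2-\sigma^2=E\|(f-1)(B)\varepsilon_0+(F^\circ-F)(B)Y_0\|^2\le c/N. \tag{A.6}$$
Next, $[A/b_w]_J=[f\,[\Pi]_J]_J$, so that $\|[A/b_w]_J\|_2^2\le cG(J)$. The tail bounds above and $\|P_0\|_{\mathcal S}^2\le cL$ now give
$$\|F\|_2^2\le c(G(J)+\log n). \tag{A.7}$$

*Choosing the penalty.* Take $\eta$ in the dyadic grid within a factor two of $\min\{1,\tau_d/d+n^{-2\nu-2}\}$, and take $\mathcal E=\mathcal E_{d,L}$. Then
$$\log(n/\eta)\le c\log n,\qquad t(\mathcal E,\mathbb R^m)/\eta\le cd,\qquad\eta G(J)\le c\Big(G(J)\frac{\tau_d}d+\frac1n\Big).$$
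Inserting these bounds, (A.6) and (A.7) into Theorem 2.1 proves (3.2). ∎

### A.4 Proof of Theorem 3.2

Under (3.3), $\tau_d/d\le cd^{-\alpha}$. The upper bound follows from (3.2) with $J=\lceil n^\gamma\rceil$ and $d=\lceil n^{1-\gamma}\rceil$.

*A family of processes.* For the lower bound, put
$$N=n^\gamma,\qquad D=\lceil n/N\rceil,\qquad s=\lceil(\beta+1)/2\rceil,$$
and fix $c_0\in(0,1)$. Identify a subspace of $H$ with $\mathbb R^s\times\mathbb R^D$. Let $e_k\sim\mathcal N(0,I_s)$ and $W_k\sim\mathcal N(0,D^{-\alpha}I_D)$ all be independent. Let $\mathsf S$ be the $s\times s$ matrix with ones on the superdiagonal and zeros elsewhere, and let $\mathsf e$ be the last unit vector of $\mathbb R^s$. For $u\in\mathbb R^D$ with $\|u\|\le c_0$, define $\varepsilon_k=(e_k,W_k)$ and $Y_k=(X_k,W_k)$ by the stationary solution of
$$X_k-r'X_{k-1}=e_k-(rI+\kappa\mathsf S)e_{k-1}+\delta\langle u,W_{k-1}\rangle\mathsf e. \tag{A.8}$$
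The parameters are as follows.

| | $r$ | $r'$ | $\delta$ | $\kappa$ |
|---|---|---|---|---|
| $\beta=0$ | $0$ | $0$ | $1$ | $0$ |
| $0<\beta\le1$ | $1-1/N$ | $r(1-\delta)$ | $N^{(\beta-1)/2}$ | $0$ |
| $\beta>1$ | $1-1/N$ | $0$ | $1$ | $c_0N^{(\beta-1)/(2s-2)-1}$ |

This is a FARMA(1,1) process, invertible on the closed disc, whose operators are bounded in terms of $\beta$. Since $W_k$ is a component of both $Y_k$ and $\varepsilon_k$, the last term in (A.8) may be assigned to either operator.

Write $\theta_0(z)=(1-rz)I-\kappa z\mathsf S$ and $Z_k=\theta_0(B)^{-1}(1-r'B)X_k$. Then
$$Z_{i,k}=e_{i,k}+\langle u,\zeta_{i,k}\rangle,\qquad\zeta_{i,k}=f_i(B)W_k,\qquad f_i(z)=\frac{\delta z(\kappa z)^{s-i}}{(1-rz)^{s-i+1}}. \tag{A.9}$$
The filters satisfy
$$\|[f_i]_J\|_2^2\le c\min(J,N)^\beta,\qquad\|f_1\|_2^2\ge N^\beta/c,\qquad\sup_{|z|=1}|f_i(z)|^2\le cN^{\beta+1}. \tag{A.10}$$
For $\beta=0$ this is immediate. Otherwise put $a=s-i$. The coefficient of $z^{j+a+1}$ in $f_i$ is $\delta\kappa^a\binom{j+a}ar^j$. Hence $\|[f_i]_J\|_2^2\le c\delta^2\kappa^{2a}\min(J,N)^{2a+1}$, and the full squared norm has order $\delta^2\kappa^{2a}N^{2a+1}$. The supremum equals $\delta^2\kappa^{2a}N^{2a+2}$. For $J\le N$, one has $\delta^2\le J^{\beta-1}$ in the second row of the table and $\kappa J\le J^{(\beta-1)/(2s-2)}$ in the third. These facts give (A.10).

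By (A.9), the block of $\Pi_j$ acting on $W$ has rows $f_{ij}u'$, where $f_{ij}$ is the $j$th coefficient of $f_i$. The nonzero entries of the block acting on $X$ are $-rf_{1j}$ if $\beta\le1$, and are of the form $-f_{i,j+1}$ if $\beta>1$. Thus $G(J)\le M^2J^\beta$ once $M$ is large enough in terms of $\beta$.

The variance of $X_k$ is bounded. This is clear if $r'=0$. In the remaining case it is at most $1+2\delta^2/(1-r')\le3$, because $1-r'\ge\delta$. As $X_k$ and $W_k$ are independent, $\lambda_\ell\le c\ell^{-\alpha}$. Multiplying the process by a small fixed constant ensures (2.1) and (3.3). This changes all risks by a constant factor and is suppressed below.

*Reduction to regression.* Supply the forecaster with all $W_k$, $k\le n$, with $Z_0,\dots,Z_n$, and with
$$Z_*=\sum_{j\ge1}a_jZ_{1,-j},\qquad a_j=(1-r'^2)^{1/2}r'^{\,j-1}.$$
Since $(1-r'B)X_k=\theta_0(B)Z_k$, these variables determine $Y_1,\dots,Y_n$ without knowledge of $u$. Given the $W_k$, they form a linear regression on $u$ with independent standard normal errors. The regressors are the $\zeta_{i,k}$ and $\zeta_*=\sum_ja_j\zeta_{1,-j}$.

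The first coordinate of $Y_{n+1}-\varepsilon_{n+1}$ is a known function of these data plus $\langle u,\xi\rangle$, where $\xi=\zeta_{1,n+1}$. It therefore suffices to bound the Bayes risk $\mathcal B$ for estimating $\langle u,\xi\rangle$.

Give the coordinates of $u$ independent priors with density $t^{-1}\cos^2(\pi x/(2t))$ on $[-t,t]$, where $t=c_0/\sqrt D$. Each has Fisher information $\pi^2D/c_0^2$. The van Trees argument (Gill and Levit, 1995) is applied in the direction $\xi$. Given the $W_k$, integration by parts shows that the estimation error times the derivative of the joint log density of $u$ and the data in that direction has mean $\|\xi\|^2$. Averaging over the $W_k$ and applying the Cauchy–Schwarz inequality gives
$$\mathcal B\ge\frac{(E\|\xi\|^2)^2}{\sum_{i\le s}\sum_{k=0}^nE\langle\zeta_{i,k},\xi\rangle^2+E\langle\zeta_*,\xi\rangle^2+\pi^2c_0^{-2}D\,E\|\xi\|^2}. \tag{A.11}$$

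Let $v=D^{-\alpha}\|f_1\|_2^2$. Then $E\|\xi\|^2=Dv$, and $v$ has order $D^{-\alpha}N^\beta$, which is of order $1/N$. Each coordinate of $\zeta_{i,k}$ has variance at most $cv$. Denote its covariance with the matching coordinate of $\xi$ by $\chi_{i,k}$. Parseval's identity and (A.10) give $\sum_k\chi_{i,k}^2\le cNv^2$. Different coordinates are independent and Gaussian, so
$$E\langle\zeta_{i,k},\xi\rangle^2\le cDv^2+2D^2\chi_{i,k}^2 .$$
Finally, $(\sum_ja_j)^2\le2/(1-r')\le2N$, which gives $E\langle\zeta_*,\xi\rangle^2\le cND^2v^2$. Substitution into (A.11) yields
$$\mathcal B\ge\frac1{c\,(n/D+N+1/v)}\ge\frac1{cN}.$$
The worst-case risk is at least the Bayes risk. ∎

### A.5 Proof of Corollary 3.1

(a) Here $G\le1+pM^2$, so (3.2) gives the upper bound. For the lower bound use (A.8) with $\beta=0$ and $c_0\le M$, and assign the last term to $\Phi_1$.

(b) One has $\Pi_j=(-\Theta_1)^{j-1}(\Theta_1+\Phi_1)$, so $G(J)\le5J$. For the lower bound use (A.8) with $\beta=1$, again assigning the last term to $\Phi_1$. Then $\|\Phi_1\|_{\mathcal S}\le c_0<1$ and $\|\Theta_1\|_{\mathcal S}=r<1$.

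(c) Put $s_0=\lfloor M^2\rfloor$. For $q=1$, the numbers $-\mu_i$ in Lemma A.1 are eigenvalues of $\Theta_1$, counted with algebraic multiplicity. Weyl's inequality gives $\sum|\mu_i|^2\le M^2$. Hence at most $s_0$ of them exceed $\varrho=M/\sqrt{s_0+1}<1$ in modulus. The coefficients of $1/b$ are therefore dominated by those of $(1-z)^{-s_0}(1-\varrho z)^{-\nu}$. It follows that $G(J)\le cJ^\beta$ with $\beta=\max\{0,2s_0-1\}$.

For the lower bound use (A.8) with this $\beta$, and assign the last term to $\Theta_1$. Then $r'=0$, so the process is an invertible FMA(1). Its operator has squared Hilbert–Schmidt norm at most $c_0^2$ if $s_0=0$, and at most $s_0(1+c_0^2)$ otherwise. Since $M^2>s_0$, this is below $M^2$ for small $c_0$. ∎

### A.6 Proof of Theorem 3.3

Put $D=\lceil n^{1/(\alpha+1)}\rceil$, $N=D^{\alpha/2}$ and $r=1-1/N$. Note that $D/n$ has order $N^{-2}$. With independent standard normal variables $e_{\ell,k}$, define a process with $D$ coordinates by
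$$Y_{1,k}=e_{1,k}-re_{1,k-1}+\tfrac12Y_{D,k-1},\qquad Y_{\ell,k}=\frac{10e_{\ell,k}}N\quad(1<\ell<D),\qquad Y_{D,k}=\frac{e_{D,k}}N .$$
After multiplication by a fixed constant, it belongs to the required class. Its covariance $C$ is diagonal. Let $\hat C$ be the sample covariance. Each entry of $C^{-1/2}(\hat C-C)C^{-1/2}$ has second moment $O(1/n)$, and $D^2/n\to0$. Thus $C/2\le\hat C\le2C$ with probability tending to one, and this is assumed below.

The first coordinate of the residual of any fitted filter has the form $\sum_\ell a_\ell(B)Y_{\ell,k}$. The polynomials $a_\ell$ have degree at most $h$, with $a_1(0)=1$ and $a_\ell(0)=0$ for $\ell>1$. Put $a_*^2=\sum_{1<\ell<D}\|a_\ell\|_2^2$. The excess error in this coordinate is
$$R=\|(1-rz)a_1-1\|_2^2+N^{-2}\|za_1/2+a_D\|_2^2+100N^{-2}a_*^2, \tag{A.12}$$
and $\mathcal R(h,d)\ge R$. It suffices to consider fits with $R\le10^{-3}/N$.

Dividing the first polynomial in (A.12) by $1-rz$ shows that the $j$th coefficient of $a_1$ differs from $r^j$ by at most $\sqrt{jR}$. Since $r^j\ge1/4$ for $j\le N$, it follows that
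$$h\ge\lfloor N\rfloor,\qquad\|a_1\|_2^2\ge N/50. \tag{A.13}$$

*The case $d<D$.* The last empirical eigenvector $\hat v_D$ satisfies $\langle C\hat v_D,\hat v_D\rangle\le4N^{-2}$. The squared sine of its angle to the $D$th axis is therefore at most $1/25$, and the tangent is at most $1/4$. All fitted coefficient vectors are orthogonal to $\hat v_D$. Hence $\|a_D\|_2\le(\|a_1\|_2+a_*)/4$, and (A.12) gives
$$\tfrac14\|a_1\|_2\le\|za_1/2+a_D\|_2+\tfrac14a_*\le\tfrac{41}{40}N\sqrt R .$$
Thus $\|a_1\|_2^2\le17N^2R<N/50$, contradicting (A.13).

*The case $d=D$.* The fit is now the least squares regression on $h<n/D$ lags of all coordinates. Its residual vector for the first coordinate is
$$\mathbf e+\mathbf Z_h\mathbf a,\qquad\mathbf e=(e_{1,k})_{h<k\le n}.$$
Here $\mathbf Z_h$ has columns $(e_{\ell,k-j})_{h<k\le n}$ for $\ell\le D$ and $1\le j\le h+1$, and $\|\mathbf a\|^2=R$.

Let $P_h$ project onto the columns with $\ell\ge2$ and $j\le\lfloor N\rfloor$. By (A.13), these are multiples of regressors, so the normal equations give $P_h\mathbf e=-P_h\mathbf Z_h\mathbf a$. For large $n$, these columns are linearly independent almost surely. Indeed, placing one unit impulse in each series at suitably separated times makes them distinct unit vectors, so their Gram determinant is a nonzero polynomial. They are also independent of $\mathbf e$. Thus $\|P_h\mathbf e\|^2$ is chi-squared with $\lfloor N\rfloor(D-1)$ degrees of freedom. By an exponential tail bound and a union bound, it exceeds $ND/4$ for all relevant $h$ with probability tending to one.

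For a centered jointly Gaussian $d_1\times d_2$ matrix $\mathbf Z$, Theorem 1.5 of Tropp (2012) gives
$$P(\|\mathbf Z\|_{\mathcal L}\ge t)\le(d_1+d_2)e^{-t^2/(2v)},\qquad v=\max\{\|E\mathbf Z\mathbf Z'\|_{\mathcal L},\|E\mathbf Z'\mathbf Z\|_{\mathcal L}\}.$$
For $\mathbf Z_h$, the two expectations are $(h+1)DI$ and $(n-h)I$, so $v\le2n$. Hence $\|\mathbf Z_h\|_{\mathcal L}^2\le16n\log n$ for all $h<n/D$ with probability tending to one. On these events,
$$ND/4\le\|\mathbf Z_h\mathbf a\|^2\le16nR\log n .$$
Since $D/n$ has order $N^{-2}$, this gives $R\ge1/(cN\log n)$, as claimed. ∎
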